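\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Bg}{B_\gamma}
\DeclareMathOperator{\artanh}{artanh}

\title{Rate-cost Trade-offs in Noiseless $H_\infty$ Control:\\
Vector Systems at High Rates and Scalar Systems at All Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data rate $R(\gamma)$ needed to attain $H_\infty$ cost $\gamma$
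in a noiseless linear system whose initial state lies in an annulus. Malik,
Kostina and Hassibi (2026) proved a scalar converse that is asymptotically
tight as $\gamma$ decreases to the full-information cost $\gamma_0$. For
stabilizable systems of any dimension, we show that
$R(\gamma)=\frac\nu2\log_2\frac1{\gamma^2-\gamma_0^2}+\mathrm{const}+o(1)$
whenever $\nu>0$, where $\nu$ is an explicit ratio built from observability
ranks. It can be fractional, and for nonzero optimal gain it is generically
$1$. For scalar systems with nonzero gain, we give a closed form for the
minimum alphabet size at every $\gamma>\gamma_0$, up to an additive error
that depends only on the annulus. Above an explicit threshold we determine
this size exactly.
\end{abstract}

\section{Introduction}

\subsection{Literature Context}
The data-rate theorem identifies how many bits per sample are needed to
stabilize a linear plant \cite{wong,tatikonda}. A prescribed cost usually
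requires more. For stochastic plants and average cost, the additional rate
has been studied through high-resolution quantization \cite{gupta} and
directed information \cite{kostina,atay}. For worst-case objectives,
logarithmic quantizers with infinitely many levels were analyzed in
\cite{elia,fu}. When only the initial state is unknown, control amounts to
quantizing that state in stages. This was used for stabilization in
\cite{nair}, and for scalar quadratic control with a random initial state
in \cite{khina}.

The closest work is that of Malik, Kostina and Hassibi \cite{mkh}, who posed
the fixed-rate $H_\infty$ problem with $\alpha\le\norm{x_0}\le\beta$. Let
$T=\log(\beta/\alpha)$, and let $\Bg$ be the normalized excess cost defined
in \eqref{eq:B} below. For a scalar plant with $0<\Bg<1$, they deduced from
the cost at time zero that
\begin{equation}\label{eq:old}
 R(\gamma)>\log_2\frac{T}{\artanh\sqrt{\Bg}},
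\end{equation}
and they attained this bound up to $o(1)$ as $\gamma\downarrow\gamma_0$. For
real-diagonalizable plants of dimension $d$, they attained the rate
$\frac d2\log_2\frac1{\gamma^2-\gamma_0^2}+O(1)$. They left open a matching
vector converse and the accuracy of \eqref{eq:old} at moderate rates. We
know of no later progress on either question.

\subsection{Contributions}
We address both questions in the model of \cite{mkh}, with no
diagonalizability assumption.

For vector systems, we extend \eqref{eq:old} to every dimension and horizon
(Theorem~\ref{th:conv}) and give a matching achievability result at high
rates (Theorem~\ref{th:vec}). The correct coefficient is $\nu/2$, with $\nu$
defined in \eqref{eq:nu}. It equals $d/2$ only when the optimal gain has
rank $d$ and all initial states have the same full-information cost ratio.
When $\nu>0$, the constant term of $R(\gamma)$ exists, and under a rank
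condition we compute it. In the degenerate case $\nu=0$ we prove only a
doubly logarithmic upper bound.

For a scalar plant with parameter $A$ and nonzero optimal gain, we show that
at every $\gamma>\gamma_0$ the minimum alphabet size is within $2T+4$ of
\[
 \frac{n}{\sin\bigl(\min\{n/|A|,\pi/2\}\bigr)},\qquad n=\frac T{\sqrt{\Bg}}
\]
(Theorems~\ref{th:sconv} and~\ref{th:scalar}). We also show that, for an
even alphabet size $L$, the bound \eqref{eq:old} gives the exact infimum of
achievable costs if and only if $|A|\cosh(T/L)\tan\frac\pi{2L}\le1$.

\subsection{Paper Organization}
Section~\ref{sec:prelim} restates the control problem as a coding problem.
Section~\ref{sec:conv} proves the lower bounds. Section~\ref{sec:ach} states
the matching upper bounds, whose full proofs are in the appendices.
Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
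Transposition is denoted by $^*$, the Euclidean norm by $\norm\cdot$, and
the natural logarithm by $\log$. We put $[s]_+=\max\{s,0\}$. The unit ball
of $\R^k$ has volume $V_k$, and $\vartheta_k$ is the density of the thinnest
covering of $\R^k$ by equal balls. The least number of balls of radius
$\rho$ that cover a fixed cube of volume $v$ is
\begin{equation}\label{eq:kershner}
 (1+o(1))\,\vartheta_k\,v/(V_k\rho^k),\qquad\rho\downarrow0,
\end{equation}
with $\vartheta_1=1$ and $\vartheta_2=2\pi/\sqrt{27}$ \cite{kershner,kt}.

\subsection{Dynamical System}
The plant is
\[
 x_{t+1}=Ax_t+B_uu_t,\qquad
 x_0\in\Omega_0\defeq\{x\in\R^d:\alpha\le\norm x\le\beta\},
\]
where $u_t\in\R^{d_u}$, $0<\alpha<\beta$, and $(A,B_u)$ is stabilizable.
Throughout, $T\defeq\log(\beta/\alpha)$.

\subsection{Communication Channel}
A strategy of rate $\log_2L$ uses an alphabet of $L$ symbols. The symbol
$\sigma_t$ is a function of $x_0,\dots,x_t$, and the input $u_t$ is a
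function of $\sigma_0,\dots,\sigma_t$.

\subsection{$H_\infty$ Control Objective}
Fix $\Pi_0,Q,W\succ0$ and $P_f\succeq0$. Write $S\defeq\Pi_0^{-1}$ and
$J_N\defeq x_{N+1}^*P_fx_{N+1}+\sum_{t=0}^N(u_t^*Qu_t+x_t^*Wx_t)$.

\begin{problem}[\cite{mkh}]\label{prob}
Given $\gamma>0$, find a strategy with
$\limsup_{N\to\infty}\sup_{x_0\in\Omega_0}J_N/(x_0^*Sx_0)<\gamma^2$. The
least rate of such a strategy is the rate-cost function $R(\gamma)$.
\end{problem}

Let $P\succ0$ be the stabilizing solution of $P=A^*PA+W-K^*R_eK$, where
$R_e=Q+B_u^*PB_u$ and $K=R_e^{-1}B_u^*PA$. Completing the square gives
\begin{equation}\label{eq:square}
 J_N=x_0^*Px_0+\sum_{t=0}^N\norm{R_e^{1/2}(u_t+Kx_t)}^2
 +x_{N+1}^*(P_f-P)x_{N+1}.
\end{equation}
The full-information cost is $\gamma_0\defeq\lambda_{\max}(\Pi_0P)^{1/2}$.
We always take $\gamma>\gamma_0$, and set
\[
 \eps\defeq\gamma^2-\gamma_0^2,\qquad L_\eps\defeq2^{R(\gamma)},\qquad
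 H\defeq\gamma_0^2S-P\succeq0,\qquad q_\eps(x)\defeq x^*Hx+\eps\,x^*Sx .
\]
Put $C\defeq R_e^{1/2}K$, $M\defeq C^*C$ and
$O_tx\defeq(Cx,CAx,\dots,CA^tx)$.

\begin{definition}
The \emph{worst-case subspace} is $E\defeq\ker H$, and $k\defeq\dim E\ge1$.
Its observability ranks and its \emph{rate index} are
\begin{equation}\label{eq:nu}
 r_t\defeq\dim O_tE,\qquad \nu\defeq\max_{t\ge0}\frac{r_t}{t+1}.
\end{equation}
\end{definition}
By Cayley--Hamilton, $r_t$ is constant for $t\ge d-1$, so it suffices to
maximize over $t<d$.

\begin{definition}
An \emph{$L$-ary code} on $X\subseteq\Omega_0$ assigns an $L$-ary sequence
$(\sigma_t)_{t\ge0}$ to each $x\in X$, and a \emph{label} $y_t\in\R^{d_u}$
to each word $(\sigma_0,\dots,\sigma_t)$. Its errors are
$e_t(x)\defeq CA^tx-y_t$, and its distortion is
$D(x)\defeq\sum_{t\ge0}\norm{e_t(x)}^2$. It is \emph{settling} if
$\sup_X\norm{e_t}\to0$.
\end{definition}

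The following is the worst-case form of the reduction in \cite{nair,khina}.

\begin{lemma}\label{lem:red}
A solution of Problem~\ref{prob} with $L$ symbols yields an $L$-ary code on
$\Omega_0$ with $D<q_\eps$. Conversely, if a settling $L$-ary code on
$\Omega_0$ has $D\le q_{\eps'}$ for some $\eps'<\eps$, then $L_\eps\le L$.
\end{lemma}
\begin{proof}
The relation $y_t=-R_e^{1/2}\bigl(u_t+K\sum_{j<t}A^{t-1-j}B_uu_j\bigr)$
between inputs and labels is causal in both directions, and it gives
$e_t(x_0)=R_e^{1/2}(u_t+Kx_t)$. For a solution of Problem~\ref{prob},
$W\succ0$ forces $x_t\to0$. Hence $J_N\to x_0^*Px_0+D(x_0)$ by
\eqref{eq:square}, and $D<q_\eps$.

For the converse, $x_{t+1}=(A-B_uK)x_t+B_uR_e^{-1/2}e_t$ with $A-B_uK$
Schur. The errors are bounded and tend to zero uniformly, so $x_t\to0$
uniformly. By \eqref{eq:square}, the limit superior in Problem~\ref{prob} is
at most $\gamma_0^2+\eps'$.
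\end{proof}

By a \emph{scalar system} we mean one with $d=d_u=1$ and $K\ne0$, so that
$a\defeq|A|>0$. Writing $y_t=CA^t\widehat x_t$, the condition $D<q_\eps$
becomes
\begin{equation}\label{eq:B}
 \sum_{t\ge0}a^{2t}(x-\widehat x_t)^2<\Bg x^2,\qquad
 \Bg\defeq\frac{\gamma^2-\gamma_0^2}{\Pi_0K^2R_e}.
\end{equation}

\section{Converse}\label{sec:conv}

Say that $y\in\R^{(t+1)d_u}$ \emph{serves} $x$ if
$\norm{O_tx-y}^2<q_\eps(x)$. Let $N_t(\eps)$ be the least number of points
that together serve all of $\Omega_0$. In an $L$-ary code,
$(y_0,\dots,y_t)$ takes at most $L^{t+1}$ values. Lemma~\ref{lem:red}
therefore gives
\begin{equation}\label{eq:cover}
 R(\gamma)\ge\frac{\log_2N_t(\eps)}{t+1},\qquad t\ge0.
\end{equation}
The proof of \eqref{eq:old} in \cite{mkh} rests on the fact that all scalar
admissible regions have equal logarithmic volume. We show that this remains
true for anisotropic regions in any dimension.

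\begin{theorem}\label{th:conv}
Let $t\ge0$, and let $U\subseteq\R^d$ be a subspace of dimension $r\ge1$
with $q_\eps(x)<\norm{O_tx}^2$ on $U\setminus\{0\}$. Let
$b_1^2,\dots,b_r^2\in(0,1)$ be the eigenvalues of the form $q_\eps$ relative
to the form $\norm{O_t\,\cdot\,}^2$ on $U$. Then
\begin{equation}\label{eq:conv}
 R(\gamma)>\frac1{t+1}\log_2\frac{rV_rT}{I},\qquad
 I\defeq\int_{\sum_iu_i^2/b_i^2<1}\frac{du}{1-\sum_iu_i^2}.
\end{equation}
\end{theorem}
\begin{proof}
Choose coordinates $x_i$ on $U$ in which
$q_\eps(x)=\sum_ix_i^2\eqqcolon|x|^2$ and
$\norm{O_tx}^2=\sum_ix_i^2/b_i^2$. Define logarithmic volume by the measure
$|x|^{-r}dx$. Each ray from the origin meets $\Omega_0$ in a segment with
endpoint ratio $\beta/\alpha$. Thus $U\cap\Omega_0$ has logarithmic volume
$rV_rT$.

Let $\mathcal E$ be the ellipsoid of integration in \eqref{eq:conv}. Given
$y$, let $O_t\widehat x$, with $\widehat x\in U$, be its orthogonal
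projection onto $O_tU$. Every point of $U$ served by $y$ lies in the open
set
\[
 \mathcal C(\widehat x)\defeq
 \{x\in U\setminus\{0\}:u(x)\in\mathcal E\},\qquad
 u(x)\defeq\frac{x-\widehat x}{|x|}.
\]
This set is empty if $\widehat x=0$. Otherwise $u$ maps it bijectively onto
$\mathcal E$, since for $|u|<1$ the contraction $x\mapsto\widehat x+|x|u$
has exactly one fixed point, which is nonzero. With $v=x/|x|$, the Jacobian
gives $du=(1-u\cdot v)\,|x|^{-r}dx$.

Put $e=\widehat x/|\widehat x|$, $p=u\cdot e$ and $g=(1-|u|^2+p^2)^{1/2}$.
We have $v=u+se$ with $s>0$, and $|v|=1$ forces $s=g-p$. Therefore
$1-u\cdot v=s\,(e\cdot v)=g(g-p)$. Averaging over $u$ and $-u$ shows that
$\mathcal C(\widehat x)$ has logarithmic volume
\[
 \int_{\mathcal E}\frac{du}{g(g-p)}=\int_{\mathcal E}\frac{du}{g^2-p^2}=I .
\]
An open set that contains the compact set $U\cap\Omega_0$ has strictly
larger logarithmic volume. Hence more than $rV_rT/I$ points are needed to
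serve $U\cap\Omega_0$, and \eqref{eq:cover} finishes the proof.
\end{proof}

\begin{remark}\label{rem:low}
For a scalar system and $t=0$, we have $I=2\artanh\sqrt{\Bg}$ and recover
\eqref{eq:old}. In general, if $r_t\ge1$, take $U\subseteq E$ of dimension
$r_t$ on which $O_t$ is injective. Each $b_i$ is then a fixed multiple of
$\sqrt\eps$. For small $\eps$, serving $E\cap\Omega_0$ therefore takes at
least a constant times $\eps^{-r_t/2}$ points, and
\begin{equation}\label{eq:low}
 R(\gamma)\ge\frac\nu2\log_2\frac1\eps-O(1).
\end{equation}
\end{remark}

For scalar systems we can account for all times together. Define
\[
 \Lambda_a(n)\defeq\frac n{\sin(\min\{n/a,\pi/2\})},\qquad
 \Lambda_a(0)\defeq a .
\]
The function $f(\chi)=\chi/\sin\chi$ has nonnegative Taylor coefficients, so
$f'$ is increasing and convex on $[0,\pi/2]$, with $f'(0)=0$ and
$f'(\pi/2)=1$. It follows that $f-\chi f'$ decreases from $1$ to $0$. Hence
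\begin{equation}\label{eq:lip}
 0\le\partial_n\Lambda_a(n)\le\min\Bigl\{1,\frac{2n}{\pi a}\Bigr\},\qquad
 0\le\partial_a\Lambda_a(n)\le1 .
\end{equation}
We also use the following identity, checked by expanding both sides. For
$0<\psi<\pi/2$ and $|\phi|\le\pi/2$,
\begin{equation}\label{eq:chord}
 1-z^2-\cot^2\psi\Bigl(z-\frac{\sin\phi}{\cos\psi}\Bigr)^2
 =\frac{(\sin\psi\cos\phi)^2-(z-\cos\psi\sin\phi)^2}{\sin^2\psi}.
\end{equation}
This expression is nonnegative exactly for
$z\in[\sin(\phi-\psi),\sin(\phi+\psi)]$.

\begin{theorem}\label{th:sconv}
For every scalar system and every $\gamma>\gamma_0$,
\[
 2^{R(\gamma)}\ge\Lambda_a\bigl(T/\sqrt{\Bg}\bigr)-T-\frac\pi2 .
\]
\end{theorem}
\begin{proof}
Put $b=\sqrt{\Bg}$ and $n=T/b$, and fix an $L$-ary code satisfying
\eqref{eq:B}. For every $t$, the set $\Omega_0$ is covered by $L^{t+1}$
intervals of length $2b\beta a^{-t}$, so $L\ge a$. If $b\ge1$, then
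$\Lambda_a(n)\le a+T$ by \eqref{eq:lip} and we are done. Assume $b<1$.

For a word $v=(\sigma_0,\dots,\sigma_t)$, define the unspent budget
$s_v(x)\defeq b^2x^2-\sum_{j\le t}a^{2j}(x-\widehat x_j)^2$. Its leading
coefficient is $-g_t$, where $g_t=\sum_{j\le t}a^{2j}-b^2>0$. Note that
$g_{t+1}\ge a^2g_t$. Let $I_v$ be the interval $\{s_v\ge0\}$. Let $X_v$ be
the set of $x\in\Omega_0$ such that, for every length, $x\in I_{v'}$ for
some extension $v'$ of $v$ of that length. Then $X_v$ is a closed subset of
$I_v$, and it is the union of the sets $X_{v'}$ over the $L$ one-symbol
extensions, which we call the children of $v$. The sets $X_v$ of the
one-symbol words cover $\Omega_0$. Using $|\cdot|$ for Lebesgue measure, put
\[
 w\defeq\sup\{|X_v|/|I_v|:|I_v|>0\}\le1 .
\]

For a one-symbol word, $I_v=m[1-b,1+b]$ with $m=\widehat x_0/(1-b^2)$. Thus
$X_v$ has logarithmic volume at most $2wb/(1-b)$. Since $\Omega_0$ has
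logarithmic volume $2T$, we get $Lw\ge n-T>0$. By \eqref{eq:lip}, it remains
to show that $L\ge\Lambda_a(Lw)-\pi/2$. Put $\chi=Lw/a$. If $\chi\ge\pi/2$,
then $\Lambda_a(Lw)=Lw\le L$. Assume $\chi<\pi/2$.

Fix $v=(\sigma_0,\dots,\sigma_t)$ with $|I_v|>0$, and rescale $I_v$ to
$[-1,1]$. The budget of a child is a positive multiple of
$1-z^2-\cot^2\psi\,(z-c)^2$ for some $c$, where
$\sin^2\psi=g_t/g_{t+1}\le a^{-2}$. The maximum of this expression is
$1-c^2\cos^2\psi$. So a child $v'$ with $|I_{v'}|>0$ has
$c=\sin\phi/\cos\psi$ for some $|\phi|<\pi/2$. By \eqref{eq:chord},
\[
 |X_{v'}|\le2w\sin\psi\cos\phi\le\frac{2w\cos\phi}a,\qquad
 |\arcsin z|\le|\phi|+\psi\quad\text{on }X_{v'} .
\]
Define $G(z)\defeq\cos\chi/\cos\bigl([\,|\arcsin z|-\psi\,]_+\bigr)$. On
$X_{v'}$ we have $G\le\cos\chi/\cos\phi$. Summing over the children gives
$\int_{X_v}G\le2\chi\cos\chi$. Next, substitute $z=\sin u$ and use
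$\cos u\le\cos(u-\psi)$ for $\psi\le u\le\pi/2$. This gives
\[
 \frac12\int_{-1}^1[1-G]_+\,dz
 \le(1-\cos\chi)\sin\psi+\int_0^\chi(\cos u-\cos\chi)\,du
 \le\frac{1-\cos\chi}a+\sin\chi-\chi\cos\chi .
\]
Since $1\le G+[1-G]_+$, we obtain
$|X_v|/|I_v|\le\sin\chi+(1-\cos\chi)/a$. As $v$ was arbitrary, $w$ obeys the
same bound. Using $1/(1+s)\ge1-s$,
\[
 L=\frac{a\chi}w\ge\frac{a\chi}{\sin\chi}-\frac\chi{1+\cos\chi}
 \ge\Lambda_a(Lw)-\frac\pi2 .\qedhere
\]
\end{proof}

\section{Achievability}\label{sec:ach}

Our main result shows that \eqref{eq:low} has the correct coefficient and
describes the next term. Let $M_E$ and $S_E$ be the matrices of the forms
$M$ and $S$ in an orthonormal basis of $E$.

\begin{theorem}\label{th:vec}
Fix a stabilizable system, the weights and $\Omega_0$, and let
$\gamma\downarrow\gamma_0$.
\begin{enumerate}
\item[(a)] If $\nu>0$, there is $\kappa\in(0,\infty)$ such that
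\[
 R(\gamma)=\frac\nu2\log_2\frac1{\gamma^2-\gamma_0^2}+\log_2\kappa+o(1).
\]
If $\nu=0$, then $R(\gamma)\le\log_2\log(1/\eps)+O(1)$.
\item[(b)] If the maximum in \eqref{eq:nu} is attained at a single time
$\tau$, then \eqref{eq:cover} is asymptotically exact:
$R(\gamma)=\frac1{\tau+1}\log_2N_\tau(\eps)+o(1)$.
\item[(c)] If $\operatorname{rank}K=r_0=k$, then $\nu=k$ and
$\kappa=k\,\vartheta_k\,T\sqrt{\det M_E/\det S_E}$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof sketch.}
A state at distance $\delta$ from $E$ tolerates an error of order
$\delta+\sqrt\eps$. Only its coordinates along $E$ need many bits, and only
$r_t$ of them matter by time $t$. Sending them in order of need gives the
coefficient $\nu/2$. The constant term exists because a good code can be
shrunk and replicated in a way that respects this order. The full proof is
in Appendix~\ref{ap:vec}.

\begin{remark}[Generic weights]
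The coefficient $d/2$ attained in \cite{mkh} is optimal exactly when
$r_0=d$, that is, when $\operatorname{rank}K=d$ and $\Pi_0^{-1}$ is a
multiple of $P$. Now fix any plant and $Q,W$ with $K\ne0$. The space
$P^{1/2}E$ is the top eigenspace of $P^{1/2}\Pi_0P^{1/2}$. Hence, for
Lebesgue-almost every $\Pi_0$, the space $E$ is spanned by one vector $v$
with $Kv\ne0$. Then $\nu=1$ in every dimension, and (b) applies with
$\tau=0$. If the plant also has a single input, (c) gives
\[
 R(\gamma)=\log_2\left(T\sqrt{\frac{v^*Mv}
 {(\gamma^2-\gamma_0^2)\,v^*\Pi_0^{-1}v}}\right)+o(1).
\]
\end{remark}

For scalar systems we keep the logarithmic first step of \cite{mkh} and
replace the uniform steps that follow it. The new cells are shortest near
the ends of the current interval, where the least budget remains.

\begin{definition}[Arcsine quantizer]\label{def:arc}
Given $B\in(0,1)$, $w\in(0,1]$ and $\psi\in(0,\pi/2)$, put
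\[
 \rho=(\cos^2\psi+w^2\sin^2\psi)^{1/2},\qquad
 \Delta=\arctan(w\tan\psi),\qquad\Theta=\arcsin(w/\rho).
\]
Suppose that
\begin{equation}\label{eq:adm}
 \cot\psi\ge\frac a{\sqrt{1-B}},\qquad
 2\lfloor L/2\rfloor\artanh(w\sqrt B)\ge T,\qquad L\Delta\ge\Theta .
\end{equation}
Then $\Omega_0$ can be covered by at most $L$ intervals
$m[1-w\sqrt B,1+w\sqrt B]$, and $[-\Theta,\Theta]$ by at most $L$ intervals
$[\phi-\Delta,\phi+\Delta]\subseteq[-\pi/2,\pi/2]$. Fix such covers, and let
$x$ be the initial state.
\begin{enumerate}
\item At time $0$, send an interval of the first cover that contains $x$.
Set $m_0=m$, $h_0=\sqrt B\,|m|$ and $\widehat x_0=(1-B)m$.
\item At time $t+1$, send an interval of the second cover that contains
$\arcsin\frac{x-m_t}{\rho h_t}$. Set
\[
 \widehat x_{t+1}=m_t+h_t\frac{\sin\phi}{\cos\psi},\qquad
 m_{t+1}=m_t+h_t\cos\psi\sin\phi,\qquad h_{t+1}=h_t\sin\psi\cos\phi .
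\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:scalar}
Consider a scalar system.
\begin{enumerate}
\item[(a)] For every $\gamma>\gamma_0$,
\[
 -T-\frac\pi2\le2^{R(\gamma)}-\Lambda_{|A|}\bigl(T/\sqrt{\Bg}\bigr)\le2T+4 .
\]
\item[(b)] For even $L$, we have
$\inf\{\Bg:R(\gamma)\le\log_2L\}=\tanh^2(T/L)$ if and only if
\begin{equation}\label{eq:thr}
 |A|\cosh\Bigl(\frac TL\Bigr)\tan\Bigl(\frac\pi{2L}\Bigr)\le1 .
\end{equation}
\item[(c)] Let $\Bg<1$ and $L=2\lfloor T/(2\artanh\sqrt{\Bg})\rfloor+2$. If
$L$ satisfies \eqref{eq:thr}, then $R(\gamma)=\log_2L$. This is the case for
all $\gamma$ sufficiently close to $\gamma_0$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof sketch.}
By \eqref{eq:chord}, the arcsine quantizer keeps $x$ in the central fraction
$w$ of an interval on which the budget is nonnegative. Part (a) follows from
a suitable choice of $w$, and the exact results from $w=1$. The full proof
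is in Appendix~\ref{ap:scalar}.

\section{Examples}\label{sec:ex}

\emph{A fractional index.}
Take a controllable single-input plant whose eigenvalues all lie outside the
unit circle. Since $A-B_uK$ is Schur, $K$ annihilates no eigenvector of $A$,
so $O_{d-1}$ is invertible. For $1\le k<d$, let $S-P$ be the orthogonal
projector with kernel $\ker O_{d-k-1}$. Then $\gamma_0=1$, this kernel is
$E$, and $r_t=[t+1-d+k]_+$ for $t<d$. Hence $\nu=k/d$. Every rational number
in $(0,1)$ arises in this way. Here $r_0=0$, and the rate is decided at time
$d-1$.

\emph{Moderate rates.}
For scalar systems, fix $T$ and let $T/\sqrt{\Bg}=a\to\infty$. The necessary
and sufficient alphabet sizes in \cite[Remarks III.2 and IV.5]{mkh} are
asymptotic to $a$ and $\sqrt2\,a$. By Theorem~\ref{th:scalar}(a), the true
size is $a/\sin1+O(1)$, where $1/\sin1\approx1.188$. Each earlier bound is
off by about a quarter of a bit.

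\emph{The example of \cite{mkh}.}
For $A=4$ and $\beta/\alpha=20$, the left side of \eqref{eq:thr} is about
$1.21$ at $L=6$ and $0.85$ at $L=8$, and it decreases in $L$. The infimum of
$\Bg$ is therefore $\tanh^2(T/L)$ for every even $L\ge8$, and it exceeds
$\tanh^2(T/L)$ for $L=6$. At $L=8$ the infimum is about $0.128$, whereas the
sufficient condition of \cite{mkh} requires about $0.232$.

\section{Conclusion}
For vector systems with $\nu>0$, the high-rate behavior of $R(\gamma)$ is
set by how quickly the worst-case subspace becomes visible through the
optimal gain. For scalar systems, one formula gives the minimum alphabet
size at all costs to within $2T+4$. We have not found a closed form for
$\kappa$ outside Theorem~\ref{th:vec}(c), or the order of $R(\gamma)$ when
$\nu=0$. Plants with disturbances are not covered.

\appendix
\section*{Appendix}

\section{Three Coding Lemmas}\label{ap:lem}
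In this appendix and the next, $c$ denotes positive constants that depend
only on the system, the weights and $\Omega_0$. Constants $c_Z$ may also
depend on a parameter $Z\ge1$.

The spaces $E\cap\ker O_t$ decrease with $t$. Hence $E$ has an orthonormal
basis $v_1,\dots,v_k$ such that, for all $t$,
\begin{equation}\label{eq:flag}
 O_tv_i=0\ \text{ for }i>r_t,\qquad
 O_tv_1,\dots,O_tv_{r_t}\ \text{are linearly independent}.
\end{equation}
We use it to identify $E$ with $\R^k$. Write $x=\xi+\zeta$ with
$\xi=\sum_i\xi_iv_i$ and $\zeta\perp E$. Then $q_0(x)=\zeta^*H\zeta$ lies
between two positive multiples of $\norm\zeta^2$. The \emph{core} is the set
$\{x\in\Omega_0:\norm\zeta\le Z\sqrt\eps\}$. On the core,
$q_\eps\le c_Z\eps$.

Codes on finitely many sets combine into a code on their union, by using
disjoint alphabets. The alphabet sizes add, and the settling property is
preserved.

\begin{lemma}[Scheduling]\label{lem:sched}
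Let $\omega_1,\dots,\omega_k$ be known at time $0$, and let each take at
most $m$ values. An alphabet of size $(1+o(1))m^\nu$, as $m\to\infty$,
suffices to deliver $\omega_1,\dots,\omega_{r_t}$ by time $t$, for every
$t$.
\end{lemma}
\begin{proof}
Write $\nu=j/s$ with integers $j\ge0$ and $s\ge1$. Represent each $\omega_i$
by $s$ digits in base $\lceil m^{1/s}\rceil$, and send $j$ digits per step,
in order. By time $t$, we have sent $j(t+1)\ge sr_t$ digits.
\end{proof}

\begin{lemma}[Completion]\label{lem:tail}
Let $L\ge c$. Suppose that an $L$-ary code on $X$ is specified for $t<d$,
with $\sum_{t<d}\norm{e_t}^2\le\delta^2$ on $X$. Then it extends to a
settling code with $\sum_{t\ge d}\norm{e_t}^2\le cL^{-2/d}\delta^2$.
\end{lemma}
\begin{proof}
We use uniform tracking, as in \cite{tatikonda}. The maps $A$ and $C$
descend to $\R^d/\ker O_{d-1}$, which we norm by $\norm{O_{d-1}x}$. The
first $d$ symbols confine the class of $A^dx$ to a ball of radius $c\delta$.
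Any ball in this space is covered by $L$ balls whose radius is smaller by
the factor $cL^{-1/d}$. At each time $t\ge d$, send the index of a small
ball that contains the class of $A^tx$. Let $y_t$ be the image of its center
under $C$, and propagate the ball by $A$. For $L\ge c$, the radius at least
halves in each step. Thus $\norm{e_t}\le cL^{-1/d}2^{d-t}\delta$.
\end{proof}

\begin{lemma}[Layers]\label{lem:layer}
Let $\eps\le1/2$. If $\nu>0$, then $L_\eps\le c\eps^{-\nu/2}$, and the
complement of the core in $\Omega_0$ has a settling code with $D\le q_0$ and
at most $cZ^{-\nu}\eps^{-\nu/2}$ symbols. If $\nu=0$, then
$L_\eps\le c\log(1/\eps)$.
\end{lemma}
\begin{proof}
Fix a small constant $\eta>0$. For $\delta\le\max\{2\beta,1\}$, consider the
states in $\Omega_0$ with $\norm\zeta\le\delta$. At time $0$, send an
approximation $\widehat\zeta$ of accuracy $\eta\delta$. This takes a bounded
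number of values. In parallel, use Lemma~\ref{lem:sched} to send
approximations $\widehat\xi_i$ of the same accuracy. For $t<d$, put
$y_t=CA^t(\widehat\zeta+\sum_{i\le r_t}\widehat\xi_iv_i)$. By
\eqref{eq:flag} and Lemma~\ref{lem:tail}, we get a settling code with
$D\le c\eta^2\delta^2$ and $O(\delta^{-\nu})$ symbols.

For small enough $\eta$, this code has $D\le q_0$ on the layer
$\delta/2<\norm\zeta\le\delta$. Combine the layers with
$\delta=2^jZ\sqrt\eps<2\beta$, $j\ge1$. The total alphabet size is at most
$cZ^{-\nu}\eps^{-\nu/2}$ if $\nu>0$, and at most $c\log(1/\eps)$ if $\nu=0$.
Finally take $Z=1$, and code the core with $\delta=\sqrt\eps$. For small
$\eta$ this gives $D\le q_{\eps/2}$, and Lemma~\ref{lem:red} applies.
\end{proof}

\section{Proof of Theorem~\ref{th:vec}}\label{ap:vec}

\subsection*{Part (a)}
The case $\nu=0$ is in Lemma~\ref{lem:layer}. Let $\nu>0$, and put
$\kappa\defeq\liminf_{\eps\downarrow0}\eps^{\nu/2}L_\eps$. By \eqref{eq:low}
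and Lemma~\ref{lem:layer}, $0<\kappa<\infty$. We show that the limit
superior is at most $\kappa$. Tiling with small copies of a good quantizer
is a classical device \cite{zador}. Here the decoder must also learn which
copy is in use, one coordinate at a time. Fix $Z\ge1$ and $0<\eta<1/2$, and
let $\mathcal A=E\cap\Omega_0$.

\emph{Step 1: a triangular map into the interior of $\mathcal A$.}
Choose a smooth nonincreasing function $\varphi$ with $\varphi>0$ on
$[0,\alpha^2]$ and $\int_0^{\beta^2}\varphi<0$. Put
$s_i=\xi_1^2+\dots+\xi_i^2$ and $F_i(\xi)=\xi_i\varphi(s_i)$. Then
\[
 \xi\cdot F(\xi)=\sum_{i=1}^k(s_i-s_{i-1})\varphi(s_i).
\]
This is positive when $\norm\xi=\alpha$, and it is at most
$\int_0^{\beta^2}\varphi<0$ when $\norm\xi=\beta$. For small $\theta>0$, the
map $\Psi=\mathrm{id}+\theta F$ therefore sends $\mathcal A$ into
$\{\alpha<\norm\xi<\beta\}$. We also take $\theta$ so small that, on
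$[-2\beta,2\beta]^k$,
\[
 \norm{\Psi(\xi)-\xi}\le\eta,\qquad\partial\Psi_i/\partial\xi_i\ge1-\eta .
\]
Note that $\Psi_i$ depends only on $\xi_1,\dots,\xi_i$. By compactness,
there is $h\in(0,\eta]$ such that every point of $\R^d$ within
$(\sqrt k+2)h$ of $\Psi(\mathcal A)$ belongs to $\Omega_0$.

\emph{Step 2: a template code.}
There are arbitrarily small $\eps_1$ with
$L_{\eps_1}\le(\kappa+\eta)\eps_1^{-\nu/2}$. For such an $\eps_1$,
Lemma~\ref{lem:red} gives an $L_{\eps_1}$-ary code with distortion below
$q_{\eps_1}$. Denote its labels by $\tilde y_t$. If
$\tilde x=\tilde\xi+\tilde\zeta\in\Omega_0$ has
$\norm{\tilde\zeta}\le Z\sqrt{\eps_1}$, then
\[
 \norm{O_t\tilde\xi-(\tilde y_0,\dots,\tilde y_t)}\le c_Z\sqrt{\eps_1},
 \qquad t<d .
\]
By \eqref{eq:flag}, the labels up to time $t$ determine
$\tilde\xi_1,\dots,\tilde\xi_{r_t}$ to within $c_Z\sqrt{\eps_1}$. Fix
$\eps_1$ so small that this error is less than $\eta h/2$ and that
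$Z\sqrt{\eps_1}\le h$.

\emph{Step 3: the encoder.}
Now let $\eps\downarrow0$, and put $\lambda=\sqrt{\eps_1/\eps}$ and
$h'=(1-\eta)h/\lambda$. For $x=\xi+\zeta$ in the core, let $p$ be a point of
$h'\Z^k$ nearest to $\xi$. Let $\tilde p$ be a point of $h\Z^k$ nearest to
$\Psi(p)$, and set
\[
 \tilde x\defeq\tilde p+\lambda(x-p).
\]
Then $|\tilde\xi_i-\tilde p_i|\le(1-\eta)h/2$ and
$\norm{\tilde\zeta}=\lambda\norm\zeta\le Z\sqrt{\eps_1}$. Hence
$\norm{\tilde x-\Psi(p)}\le(\sqrt k+1)h$. Both $\norm{x-p}$ and the distance
from $p$ to $\mathcal A$ tend to zero uniformly. For small $\eps$ we thus
have $\tilde x\in\Omega_0$ and $\norm{\tilde x-x}\le c\eta$.

Given $p_1,\dots,p_{i-1}$ and $\tilde p_i$, the inequality
$|\Psi_i(p)-\tilde p_i|\le h/2$ confines $p_i\in[-2\beta,2\beta]$ to an
interval of length at most $h/(1-\eta)$. This interval contains at most
$\lambda(1-\eta)^{-2}+1$ points of $h'\Z$. Let $\omega_i$ be the index of
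$p_i$ among them. The encoder sends the template symbols of $\tilde x$ and,
in parallel, sends the $\omega_i$ by Lemma~\ref{lem:sched}. The product
alphabet has size at most
\[
 (1+o(1))\,L_{\eps_1}\lambda^\nu(1-\eta)^{-2\nu}
 \le(1+o(1))\,(\kappa+\eta)(1-\eta)^{-2\nu}\eps^{-\nu/2}.
\]

\emph{Step 4: the decoder.}
At time $t<d$ and for $i\le r_t$, the estimate of $\tilde\xi_i$ from Step 2
is at distance less than $h/2$ from $\tilde p_i$. Rounding recovers
$\tilde p_i$. The indices $\omega_i$ then give $p_1,\dots,p_{r_t}$ in turn.
By \eqref{eq:flag}, the decoder can compute
\[
 y_t\defeq CA^tp+\lambda^{-1}(\tilde y_t-CA^t\tilde p).
\]
Its error is $e_t(x)=\lambda^{-1}(CA^t\tilde x-\tilde y_t)$. Therefore
\[
 \sum_{t<d}\norm{e_t(x)}^2\le\lambda^{-2}q_{\eps_1}(\tilde x)
 =\zeta^*H\zeta+\eps\,\tilde x^*S\tilde x\le q_{(1+c\eta)\eps}(x).
\]
Completing the code by Lemma~\ref{lem:tail} adds $o(\eps)$ to the
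distortion. Code the rest of $\Omega_0$ by Lemma~\ref{lem:layer}. After
enlarging $c$, Lemma~\ref{lem:red} yields
\[
 L_{(1+c\eta)\eps}\le
 \bigl[(\kappa+\eta)(1-\eta)^{-2\nu}+cZ^{-\nu}+o(1)\bigr]\eps^{-\nu/2}.
\]
Let $\eps\downarrow0$, then $\eta\downarrow0$ and $Z\to\infty$. This gives
$\limsup\eps^{\nu/2}L_\eps\le\kappa$.\qed

\subsection*{Part (b)}
Uniqueness of $\tau$ implies $\nu>0$ and $\tau<d$. Fix $Z\ge1$ and
$\eta\in(0,1)$. In this part, $O(\cdot)$ and $o(\cdot)$ may depend on both.
Let $\mathcal Y$ be a smallest set that serves the core at horizon $\tau$,
and let $N^Z\le N_\tau(\eps)$ be its size. Put
$L=\lceil(1+\eta)(N^Z)^{1/(\tau+1)}\rceil$. The core contains
$E\cap\Omega_0$, so $L\ge c\eps^{-\nu/2}$ by Remark~\ref{rem:low}.

Round all coordinates of the points of $\mathcal Y$ to multiples of
$\eta\sqrt\eps$. Each point lies within $O(\sqrt\eps)$ of $O_\tau\xi$ for
some $\xi\in E$ with $\norm\xi\le\beta$. So there are $O(\eps^{-r_t/2})$
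distinct rounded prefixes $(y_0,\dots,y_t)$. For $t<\tau$ this number is
$o(L^{t+1})$, because $r_t<\nu(t+1)$.

List the rounded points lexicographically. For $t=\tau-1,\dots,0$ in turn,
take each group with a common prefix $(y_0,\dots,y_t)$, and repeat its last
entry until its size is a multiple of $L^{\tau-t}$. The number of entries
added to a group is a multiple of $L^{\tau-t-1}$, so the divisibility
obtained in earlier rounds is preserved. For small $\eps$, the final list
has length $N^Z+o(L^{\tau+1})\le L^{\tau+1}$. Number its positions from $0$.
Given $x$ in the core, choose a point of $\mathcal Y$ that serves $x$, and
send the position of its rounding in base $L$, leading digit first. The
first $t+1$ digits determine the rounded $y_t$, which we use as the label.

After time $\tau$, the decoder knows $\zeta$ and $\xi_1,\dots,\xi_{r_\tau}$
to within $O(\sqrt\eps)$. A message with $O(1)$ values, sent at time
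$\tau+1$, refines them to accuracy $\eta\sqrt\eps$. By uniqueness of $\tau$,
\[
 \nu'\defeq\max_{t>\tau}\frac{r_t-r_\tau}{t-\tau}<\nu .
\]
The proof of Lemma~\ref{lem:sched}, started at time $\tau+1$, delivers the
remaining coordinates on time and to the same accuracy. Altogether these
steps use $O(\eps^{-\nu'/2})=o(L)$ symbols. For $\tau<t<d$, form the labels
as in Lemma~\ref{lem:layer}. Then
$\sum_{t<d}\norm{e_t}^2\le q_\eps+c_Z\eta\eps$ on the core.
Lemmas~\ref{lem:tail}, \ref{lem:layer} and~\ref{lem:red} give
$L_{(1+c_Z\eta)\eps}\le L+cZ^{-\nu}\eps^{-\nu/2}$ for small $\eps$.

Let $\eps\downarrow0$ and then $\eta\downarrow0$. By (a) and
\eqref{eq:cover},
\begin{equation}\label{eq:sand}
 \kappa-cZ^{-\nu}\le\liminf_{\eps\downarrow0}\eps^{\nu/2}(N^Z)^{\frac1{\tau+1}}
 \le\limsup_{\eps\downarrow0}\eps^{\nu/2}N_\tau(\eps)^{\frac1{\tau+1}}
 \le\kappa .
\end{equation}
Since $N^Z\le N_\tau(\eps)$, letting $Z\to\infty$ proves (b).\qed

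\subsection*{Part (c)}
Here $r_t=k$ for all $t$, so $\nu=k$ and $\tau=0$ is the only maximizer. The
map $C$ sends $E$ bijectively onto $C\R^d$. By orthogonal projection, we may
take all serving points in this space. Define a norm on it by
$g(C\xi)=(\xi^*S\xi)^{1/2}$ for $\xi\in E$. Then $q_\eps(x)=\eps\,g(Cx)^2$
on $\mathcal A$, and $q_\eps(x)\ge(1-o(1))\,\eps\,g(Cx)^2$ uniformly on the
core.

To bound $N^Z$ from above, fix finitely many small grid cubes that cover a
neighborhood of $C\mathcal A$. For small $\eps$ they cover the image of the
core. Apply \eqref{eq:kershner} to each cube, with radius
$(1-o(1))\sqrt\eps\min g$. To bound $N^Z$ from below, fix finitely many
disjoint closed cubes inside $C\mathcal A$. For small $\eps$, no point
serves states of $\mathcal A$ lying over two different cubes. Apply
\eqref{eq:kershner} to each cube, with radius $\sqrt\eps\max g$. The set
$C\mathcal A$ is Jordan measurable, and $g$ is continuous and positive near
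it. Refining both families of cubes therefore gives
\[
 \lim_{\eps\downarrow0}\eps^{k/2}N^Z
 =\frac{\vartheta_k}{V_k}\int_{C\mathcal A}g^{-k}
 =\frac{\vartheta_k\sqrt{\det M_E}}{V_k}
  \int_{\mathcal A}\frac{d\xi}{(\xi^*S\xi)^{k/2}}
 =k\vartheta_kT\sqrt{\frac{\det M_E}{\det S_E}} .
\]
The last step uses polar coordinates for $S_E^{1/2}\xi$. The limit does not
depend on $Z$, so \eqref{eq:sand} shows that it equals $\kappa$.\qed

\section{Proof of Theorem~\ref{th:scalar}}\label{ap:scalar}

\begin{lemma}\label{lem:arc}
Under \eqref{eq:adm}, the arcsine quantizer is well defined, and
$R(\gamma)\le\log_2L$ whenever $\Bg>B$.
\end{lemma}
\begin{proof}
We show by induction that $|x-m_t|\le wh_t$. This holds for $t=0$. If it
holds at time $t$, then $z=(x-m_t)/h_t$ satisfies
$|\arcsin(z/\rho)|\le\Theta$, so an angle $\phi$ can be selected. We have
$\rho\cos\Delta=\cos\psi$ and $\rho\sin\Delta=w\sin\psi$. Hence $z$ lies
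between the two numbers
\[
 \rho\sin(\phi\pm\Delta)=\cos\psi\sin\phi\pm w\sin\psi\cos\phi .
\]
This says that $|x-m_{t+1}|\le wh_{t+1}$. Also $h_{t+1}>0$, since
$|\phi|<\pi/2$.

Put $g_t=(1-B)/\sin^{2t}\psi$, $\mu_0=1$ and $\mu_{t+1}=g_t\cot^2\psi$. Then
\[
 Bx^2-\sum_{j\le t}\mu_j(x-\widehat x_j)^2
 =g_t\bigl(h_t^2-(x-m_t)^2\bigr)\ge0 .
\]
For $t=0$ the equality follows by expansion, and \eqref{eq:chord} is the
induction step. By \eqref{eq:adm}, $\mu_1\ge a^2$, and
$\mu_{t+1}/\mu_t=1+\cot^2\psi\ge1+a^2$ for $t\ge1$. Thus
$a^{2t}\le\bigl(a^2/(1+a^2)\bigr)^{t-1}\mu_t$ for $t\ge1$. It follows that
$\sum_ta^{2t}(x-\widehat x_t)^2\le Bx^2$, and that the terms of this sum
tend to zero uniformly. Lemma~\ref{lem:red} applies.
\end{proof}

\subsection*{Part (a)}
The lower bound is Theorem~\ref{th:sconv}. For the upper bound, put
\[
 n=T/\sqrt{\Bg},\quad n'=(n^2+aT+T^2)^{1/2},\quad a'=a+T/2+2,\quad
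 \chi=\min\{n'/a',\pi/2\},
\]
and choose
\[
 B=(T/n')^2,\quad w=\sin\chi,\quad
 \cot\psi=\max\{1,a/\sqrt{1-B}\},\quad L=\lceil\Lambda_{a'}(n')\rceil+1 .
\]
Then $B<\min\{\Bg,1\}$, and the first condition in \eqref{eq:adm} holds. The
second holds because $(L-1)w\sqrt B\ge n'\sqrt B=T$.

For the third, note that $a/\sqrt{1-B}\le a\sqrt{1+T/a}\le a+T/2$. Hence
$\cot\psi+\tan\psi\le a'$. If $\chi<\pi/2$, then
$\tan\Theta=\tan\chi/\cos\psi$, and concavity of $\arctan$ gives
$\Theta\le\chi/\cos\psi$. This bound is trivial if $\chi=\pi/2$. Also
$\Delta\ge\sin\Delta\ge w\sin\psi$. Therefore
\[
 \frac\Theta\Delta\le(\cot\psi+\tan\psi)\frac\chi{\sin\chi}
 \le\frac{a'\chi}{\sin\chi}\le\Lambda_{a'}(n')\le L .
\]
Lemma~\ref{lem:arc} now gives $2^{R(\gamma)}\le\Lambda_{a'}(n')+2$.

It remains to apply \eqref{eq:lip}. Raising $n$ to $(n^2+aT)^{1/2}$
increases $\Lambda_a$ by at most $T/\pi$. Raising it further to $n'$ adds at
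most $T$, and raising $a$ to $a'$ adds at most $T/2+2$. Thus
$2^{R(\gamma)}\le\Lambda_a(n)+2T+4$.\qed

\subsection*{Part (b)}
Let $B=\tanh^2(T/L)$ and $\cot\psi=a/\sqrt{1-B}=a\cosh(T/L)$. Condition
\eqref{eq:thr} is equivalent to $L\psi\ge\pi/2$. By \eqref{eq:old}, the
infimum is at least $B$. If \eqref{eq:thr} holds, take $w=1$, so that
$\Delta=\psi$ and $\Theta=\pi/2$. Then \eqref{eq:adm} holds, and the infimum
equals $B$ by Lemma~\ref{lem:arc}.

Conversely, suppose that $L$-ary codes satisfy \eqref{eq:B} along a sequence
$\Bg\downarrow B$. The values $\widehat x_0$ and $\widehat x_1$ in use stay
bounded, and we may set unused values to zero. Along a subsequence, all
$L+L^2$ values converge. In the limit, each $x\in\Omega_0$ has a two-symbol
word with
\begin{equation}\label{eq:two}
 (x-\widehat x_0)^2+a^2(x-\widehat x_1)^2\le Bx^2 .
\end{equation}
The $L$ intervals $\{x:(x-\widehat x_0)^2\le Bx^2\}$ cover $\Omega_0$. Each
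is either $\{0\}$ or has logarithmic volume $2T/L$. They must therefore tile
$\Omega_0$ with disjoint interiors. So the interior of each tile is covered
by the $L$ sets \eqref{eq:two} that share its first symbol. Rescale the tile
to $[-1,1]$. By \eqref{eq:chord}, each of these sets has length at most
$2\psi$ in the coordinate $\arcsin z$. Hence $2\psi L\ge\pi$.\qed

\subsection*{Part (c)}
The lower bound $2^{R(\gamma)}\ge L$ appears in the proof of
\cite[Theorem III.1]{mkh}: each half of $\Omega_0$ needs more than
$T/(2\artanh\sqrt{\Bg})$ time-zero symbols, and no symbol serves both
halves. Since $\Bg>\tanh^2(T/L)$, the construction in (b) gives
$2^{R(\gamma)}\le L$ under \eqref{eq:thr}. Finally, $L\to\infty$ as
$\gamma\downarrow\gamma_0$, so the left side of \eqref{eq:thr} tends to
zero.\qed

\end{document}
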